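# Optimal bootstrap of the F statistic in high dimensional linear models

Claude

*Autonomous unpublished manuscript*

*We ask how well the null distribution of the F statistic can be estimated on a given fixed design. The errors are i.i.d. with exponential tails, the residual degrees of freedom tend to infinity, and the estimate has to be correct on the alternative as well as on the hypothesis. We give a necessary and sufficient condition on the design for the existence of a consistent estimate, and a bootstrap that is consistent whenever the condition holds. For errors with a normal component of known minimal variance we also treat its accuracy. On every design its Kolmogorov error is at most of the order of the minimax error over a slightly larger class of error laws, plus an arbitrarily high power of an explicit design quantity. This quantity is polynomially small if skewness and kurtosis can be estimated at polynomial rates and the hypothesis has polynomially many restrictions or polynomially small leverage.*

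**1. Introduction.** This paper is about the accuracy that a bootstrap can reach for the F statistic when the design has many columns and may contain leverage points. The model is

$$Y=X\beta+\varepsilon, \tag{1.1}$$

where $X$ is a nonrandom $n\times p$ matrix of rank $p$ and $\varepsilon_1,\dots,\varepsilon_n$ are i.i.d. with a law $\mu$ of mean zero. Let $L_1$ be the column space of $X$. The hypothesis is that $X\beta$ lies in a proper subspace $L_0$ of $L_1$. We call $(L_0,L_1)$ the design and suppress its dependence on $n$.

With the orthogonal projections $\Pi_0,\Pi_1$ onto these spaces, put $P=\Pi_1-\Pi_0$ and $M=I-\Pi_1$. Their ranks are $q$ and $m=n-p$. *We assume throughout that $m\to\infty$.* The F statistic is $T(Y)$, where

$$T(y)=\frac{\|Py\|^2/q}{\|My\|^2/m}$$

and $T(y)=0$ if $My=0$. On the hypothesis $T(Y)=T(\varepsilon)$. We want to estimate the distribution function

$$G_\mu(x)=\Pr\{(T(\varepsilon)-1)/v\le x\},\qquad v=(1/q+1/m)^{1/2}. \tag{1.2}$$

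Theorem 5 of Mammen (1993) shows, under fourth moment conditions, that resampling of rescaled residuals does this consistently if $p/n\to0$. That theorem has two notable features. It makes no assumption on leverage. Also, the bootstrap converges to the null distribution on the alternative, so that a signal does not inflate the critical value. No rate is given. We keep both features, drop the condition on $p$, and ask:

*On a given design, can $G_\mu$ be estimated at all, what is the best possible rate, and does a bootstrap attain it?*

We work with the following error laws. Put

$$\|\nu\|=\sup_{k\ge1}\Big(\frac1{k!}\int|x|^k\,d\nu\Big)^{1/k}.$$

This is finite if and only if $\nu$ has an exponential moment. For $b\ge0$ let $\mathcal N_b$ consist of the laws with mean zero and finite norm that are a convolution of some law with $N(0,b^2)$. Let $\mathcal P(K,b)$ consist of those $\nu\in\mathcal N_b$ with $\|\nu\|\le K$ and variance at least $1/K$. The $r$th cumulant of $\nu$ is $\kappa_r(\nu)$.

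The answers depend on the power sums

$$S_r(Q)=\sum_{i,j}Q_{ij}^{\,r},\qquad S_r=S_r(M),\qquad w_r=(1+S_r)^{-1/2},\qquad r\ge2. \tag{1.3}$$

For a projection $Q$ with columns $u_i$ we have $S_r(Q)=\|\sum_iu_i^{\otimes r}\|^2$. Hence $0\le S_r(Q)\le S_2(Q)=\operatorname{tr}Q$.

CUMULANT BOOTSTRAP. Fix $b\ge0$ and integers $k_n\to\infty$. Let $\hat\varepsilon=MY$ and $s_{ik}=\sum_jM_{ij}^k$. Under the error law $\nu$, the $k$th cumulant of $\hat\varepsilon_i$ is $\kappa_k(\nu)s_{ik}$. Define $U_r(\nu)$ by the identity of formal power series

$$\sum_{r\ge0}U_r(\nu)\frac{z^r}{r!}=\sum_{i=1}^n\exp\Big(z\hat\varepsilon_i-\sum_{k\ge2}\kappa_k(\nu)s_{ik}\frac{z^k}{k!}\Big), \tag{1.4}$$

and put

$$J(\nu)=\|\nu\|+\sum_{r=2}^{k_n}e^{-r^2}w_r^2\,U_r(\nu)^2. \tag{1.5}$$

Choose $\hat\mu\in\mathcal N_b$ with $J(\hat\mu)\le\inf_{\mathcal N_b}J+1$. Draw the bootstrap errors independently from $\hat\mu$, that is, estimate $G_\mu$ by $G_{\hat\mu}$.

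For example, $U_2=\|\hat\varepsilon\|^2-\kappa_2m$ and $U_3=\sum_i(\hat\varepsilon_i^3-3\kappa_2M_{ii}\hat\varepsilon_i)-\kappa_3S_3$. The criterion $J$ is a continuous function of $\|\nu\|$ and finitely many cumulants. Therefore $\hat\mu$ can be chosen measurably from a countable set. The constant $K$ is not used. We make no claim about the cost of the minimization.

The effect of kurtosis on the F test, and its dependence on leverage, go back to Box and Watson (1962). For $p$ proportional to $n$, Anatolyev (2012) justified the F table on asymptotically balanced designs, and Calhoun (2011) corrected it by an estimate of the kurtosis. Xia, Feng, Feng, Xu and Samworth (2026) bound the error of the F table for random designs. Anatolyev and Sølvsten (2023) allow heteroscedasticity, which we do not consider. Lei and Bickel (2021) obtain exact tests by changing the statistic.

The failure of residual resampling when $p/n$ does not tend to zero was studied by Bickel and Freedman (1983). El Karoui and Purdom (2018) propose deconvolution of residuals for Gaussian and elliptical designs, and Lopes (2014) resamples ridge residuals for designs of nearly low rank. The minimax view of the bootstrap, for i.i.d. samples, is due to Beran (1982). We know of no earlier characterization of the designs on which $G_\mu$ can be estimated, and of no earlier minimax rates for this problem.

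Section 2 shows that $w_r$ is the optimal rate for the $r$th cumulant. Section 3 characterizes consistency. Section 4 contains the main result, which compares the accuracy of the bootstrap with that of the best estimate for the same design. All proofs not given on the spot are in Section 5.

**2. Estimation of the cumulants.** In the sequel $O_P$ and $o_P$ are uniform in $\beta$ and in $\mu\in\mathcal P(K,b)$. An estimate is any possibly randomized function of $Y$ and the design.

THEOREM 1. *Fix $r\ge2$.*

(i) *For $\mu\in\mathcal P(K,b)$, uniformly over all designs and all $n$ with $k_n\ge r$,*

$$\|\hat\mu\|=O_P(1),\qquad \kappa_r(\hat\mu)-\kappa_r(\mu)=O_P(w_r). \tag{2.1}$$

(ii) *There is $c_r>0$ such that, for every design and every estimate $\tilde\kappa$,*

$$\sup_{\beta,\ \mu\in\mathcal P(2,0)}\Pr\{|\tilde\kappa-\kappa_r(\mu)|\ge c_rw_r\}>1/3 .$$

The sums $S_3$ and $S_4$ occur in the unbiased estimates of skewness and kurtosis of Anscombe (1961); see also Pukelsheim (1980) and McCullagh and Pregibon (1987). The expression (1.4) is the generating function of Appell polynomials [Avram and Taqqu (1987)]. It is used here because errors in lower cumulants then do not spoil the rate for higher ones. Fitting a proper distribution to noisy moments is the idea of the denoised method of moments of Wu and Yang (2020).

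We will use three elementary bounds:

$$S_r\ge\sum_iM_{ii}^r\ge m^r/n^{r-1}\quad\text{for even }r, \tag{2.2}$$

$$\Big|S_r-\sum_iM_{ii}^r\Big|\le m\max_{i\ne j}|M_{ij}|^{r-2}, \tag{2.3}$$

$$S_r\ge r2^{-r}(m-p). \tag{2.4}$$

For (2.4), write $M_{ii}=(1+t_i)/2$. Then $\sum_{j\neq i}M_{ij}^2=(1-t_i^2)/4$, so that $2^rs_{ir}\ge(1+t_i)^r-1\ge rt_i$. Summing over $i$ gives (2.4).

**3. Consistency of the bootstrap.** Let $d$ be the Lévy distance, and put

$$B=\frac1v\Big(\frac Pq-\frac Mm\Big),\qquad \Delta=\sum_iB_{ii}^2 .$$

The matrix $B$ has trace zero and Frobenius norm one, so $\Delta\le1$.

THEOREM 2. *For a sequence of designs the following are equivalent.*

(i) *There is an estimate $\tilde G$ with $d(\tilde G,G_\mu)\to0$ in probability for every fixed nondegenerate $\mu\in\mathcal N_0$ and every sequence $\beta$.*

(ii) *The cumulant bootstrap with $b=0$ satisfies $d(G_{\hat\mu},G_\mu)=o_P(1)$ on every class $\mathcal P(K,0)$.*

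(iii) *The designs satisfy*

$$\frac{\Delta}{1+S_4}\to0\qquad\text{and}\qquad\frac{S_r(P)}{q^2(1+S_r)}\to0\quad\text{for every }r\ge3. \tag{3.1}$$

Condition (3.1) says that each cumulant is either irrelevant for $T$ or visible in the residuals. It does not require that $\mu$ can be estimated. If $q\to\infty$, only the first condition in (3.1) remains, and this leads to a threshold for the residual degrees of freedom.

COROLLARY 1. *Let dimensions $q\to\infty$ and $m\to\infty$ with $q+m\le n$ be given. Then* (3.1) *holds for all designs with these dimensions if and only if*

$$m/n^{3/4}+q/m\to\infty. \tag{3.2}$$

The lower bounds use the requirement that the estimate be correct on the alternative. Suppose it has to be correct only on the hypothesis. Then Theorems 1 to 4 hold, with the same proofs, when $I-\Pi_0$ replaces $M$ in the definitions of $\hat\varepsilon$, $s_{ik}$ and $S_r$. In that version the threshold (3.2) disappears. Indeed, Hölder's inequality then gives $\Delta\le(S_4/q)^{1/3}+(S_4/m)^{1/3}$, so (3.1) holds whenever $q\to\infty$.

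Our tail condition is stronger than Mammen's. In Theorem 2 it cannot be replaced by the existence of all moments, as a standard device from the moment problem shows. Let $f$ be an even density whose characteristic function $\varphi$ is infinitely differentiable and vanishes outside $[-1,1]$. The densities $f(x)(1\pm\cos4x)$ have the same finite moments, and their characteristic functions are $\varphi(t)\pm\{\varphi(t-4)+\varphi(t+4)\}/2$.

If $t_1+t_2+t_3=0$, the product of the values at $t_1,t_2,t_3$ does not depend on the sign, because in each nonzero term of the expanded product the shifts add up to zero. In a one-way layout with groups of size three the residuals therefore have the same law for both signs. Now add a group of size one and test whether its mean vanishes. Condition (3.1) holds by (2.4), but $T$ has two different limit laws. By Lemma 3 below, no estimate is consistent for both.

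**4. Accuracy of the bootstrap.** Let $d_\infty$ be the Kolmogorov distance. The bootstrap $p$-value differs from the exact one by at most $d_\infty(G_{\hat\mu},G_\mu)$. In this section we fix $b>0$ and $K$ such that $\mathcal P(K,b)$ is not empty, and the bootstrap uses this value of $b$. The normal component plays the part of Cramér's condition.

The benchmark is the minimax error *for the given design*:

$$\operatorname{risk}_n(K,b)=\inf\Big\{t>0:\ \text{some }\tilde G\text{ has}\sup_{\beta,\ \mu\in\mathcal P(K,b)}\Pr\{d_\infty(\tilde G,G_\mu)>t\}\le\tfrac13\Big\}.$$

Define $\rho\in(0,1]$ by

$$\rho^2=\max\Big(q^{-1/2}\max_iP_{ii},\ m^{-1/2}\Big).$$

THEOREM 3. *For every sequence of designs and every fixed integer $N\ge1$, on $\mathcal P(K,b)$,*

$$d_\infty(G_{\hat\mu},G_\mu)=O_P\big(\operatorname{risk}_n(3K,b/2)+(\rho+w_3+w_4)^N\big). \tag{4.1}$$

Suppose that, for some $\eta>0$, both $S_3$ and $S_4$ are at least $n^\eta$, and that $q\ge n^\eta$ or $\max_iP_{ii}\le n^{-\eta}$. Then the last term in (4.1) can be made smaller than any power of $1/n$. So every polynomial rate that some estimate attains on the slightly larger class is attained by the bootstrap. This includes rates that result from cancellations special to the design, and the procedure does not depend on $N$. For bounded $q$ with leverage points, $\rho$ does not tend to zero and we obtain no rate.

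The proof does not compute the minimax error. The next theorem gives explicit bounds. Let $G_{\rm normal}$ be (1.2) for normal errors, that is, the standardized F distribution, and let

$$D_n=\sup_{\mu\in\mathcal P(3K,b/2)}d_\infty(G_\mu,G_{\rm normal})$$

be the largest error of the F table.

THEOREM 4. *Fix an integer $N\ge1$.*

(i) *On $\mathcal P(K,b)$,*

$$d_\infty(G_{\hat\mu},G_\mu)=O_P\Big(\max_{3\le r\le N+3}\rho^{(r-4)_+}w_r+\rho^N\Big). \tag{4.2}$$

(ii) *If $q\to\infty$ and $\liminf\Delta>0$, then $\liminf\operatorname{risk}_n(3K,b/2)/w_4>0$.*

(iii) *Suppose that $\liminf S_r/n>0$ for every $r$ and that $\rho\le n^{-\eta}$ for some $\eta>0$. Then for every $\gamma\in(0,1/2)$, on $\mathcal P(K,b)$,*

$$d_\infty(G_{\hat\mu},G_\mu)=O_P\big(n^{-1/2+\gamma}D_n+n^{-N}\big). \tag{4.3}$$

Under the conditions of (iii) the bootstrap thus gains almost a factor $\sqrt n$ over the F table, whatever the polynomial order of accuracy of that table may be. By (2.4), the condition on $S_r$ holds for all designs with $\limsup p/n<1/2$. By (2.2) and (2.3), it also holds if $\limsup p/n<1$ and $\max_{i\ne j}|M_{ij}|\to0$.

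In the cases of Table 1 the bounds (i) and (ii) have the same order.

TABLE 1. *Common order of the upper bound for the bootstrap and the minimax lower bound, when $q\ge n^\eta$ for some $\eta>0$ and $\liminf\Delta>0$*

| Design | Order |
|---|---|
| $\liminf S_r/n>0$ for every $r$ | $n^{-1/2}$ |
| $M_{ii}\le Cm/n$, $\ \lvert M_{ij}\rvert\le\sqrt m\,(\log n)/n$ for $i\ne j$, $\ m\ge n^{3/4+\eta}$, $\ q\ge(n/m)^2$ | $n^{3/2}/m^2$ |
| $S_4$ bounded | $1$ |

For the second row, (2.3) shows that $S_r$ is of exact order $m^r/n^{r-1}$ for every $r\ge3$. Since $\rho^2\le m/n$, the maximum in (4.2) is then of the order of $w_4$.

**5. Proofs.** Tensors carry the Euclidean inner product. We write $u_i$ for the $i$th column of $M$ and put $\tau_r=\sum_iu_i^{\otimes r}$. Then

$$\|\tau_r\|^2=S_r,\qquad\langle\tau_k,u_i^{\otimes k}\rangle=s_{ik},\qquad\hat\varepsilon_i=\langle u_i,\varepsilon\rangle.$$

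The constants $C$ never depend on $n$ or on the design. The first lemma is used for both the upper and the lower bounds.

LEMMA 1. *Let $(\xi_{j1},\dots,\xi_{jl})$, $j=1,\dots,n$, be independent random vectors with mean zero, and let $\xi_{j0}=1$. Let $\Xi_l$ be the tensor with entries*

$$\Xi_l(j_1,\dots,j_l)=\prod_j\xi_{j,\alpha_j},$$

*where $\alpha_j$ counts the occurrences of $j$ among $j_1,\dots,j_l$. If all entries have second moment at most $V$, then $E\langle t,\Xi_l\rangle^2\le l^lV\|t\|^2$ for every nonrandom tensor $t$.*

PROOF. Group the index tuples according to the set $\{j_1,\dots,j_l\}$. Entries from different groups are uncorrelated, and a group has at most $l^l$ members. Apply the Cauchy–Schwarz inequality within each group. □

PROOF OF THEOREM 1(i). Define polynomials $A_k$ by $e^{zx}/Ee^{z\varepsilon_1}=\sum_kA_k(x)z^k/k!$. Then $EA_k(\varepsilon_1)=0$ for $k\ge1$. For complex $z$ with $|z|\le1/(4K)$ we have $|Ee^{z\varepsilon_1}-1|\le1/12$. Moreover $Ee^{|\varepsilon_1|/(2K)}\le2$. Cauchy's estimate therefore gives

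$$EA_k(\varepsilon_1)^2\le(k!)^2(8K)^{2k}.$$

So Lemma 1 applies to $\xi_{jk}=A_k(\varepsilon_j)$ with $V=(l!)^2(8K)^{2l}$.

Put $\delta_k=\kappa_k(\nu)-\kappa_k(\mu)$. The $i$th summand on the right of (1.4) equals

$$\Big(\sum_{l\ge0}\langle\Xi_l,u_i^{\otimes l}\rangle\frac{z^l}{l!}\Big)\exp\Big(-\sum_{k\ge2}\delta_k\langle\tau_k,u_i^{\otimes k}\rangle\frac{z^k}{k!}\Big). \tag{5.1}$$

In particular $U_r(\mu)=\langle\tau_r,\Xi_r\rangle$. Hence

$$EJ(\mu)\le K+\sum_{r\ge2}e^{-r^2}r^r(r!)^2(8K)^{2r}<\infty,$$

and $J(\hat\mu)=O_P(1)$. Taking $\nu=\hat\mu$ from now on, we get $\|\hat\mu\|=O_P(1)$, $\delta_r=O_P(1)$ and $U_r(\hat\mu)=O_P(1/w_r)$.

By (5.1), $U_r(\hat\mu)+\delta_rS_r$ is a finite linear combination, with universal coefficients, of terms

$$\delta_{k_1}\cdots\delta_{k_h}\,\langle\tau_r,\ \Xi_l\otimes\tau_{k_1}\otimes\cdots\otimes\tau_{k_h}\rangle, \tag{5.2}$$

where $h\ge0$, $l+k_1+\dots+k_h=r$ and $2\le k_j<r$. The inner product in (5.2) does not involve $\hat\mu$. It has the form $\langle t,\Xi_l\rangle$ with $\|t\|^2\le S_rS_{k_1}\cdots S_{k_h}$.

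Suppose that $\delta_k=O_P(w_k)$ for $2\le k<r$, which is no assumption for $r=2$. Then (5.2) is $O_P(S_r^{1/2})$ by Lemma 1. It follows that $(1+S_r)\delta_r=O_P(1/w_r)$, and (2.1) holds by induction. □

For the lower bounds we need laws in which single cumulants can be moved while all others stay fixed.

LEMMA 2. *For every $R\ge4$ there are constants $a_0\in(0,1]$, $C_R$ and laws $\pi_a$, $a=(a_2,\dots,a_R)\in[-a_0,a_0]^{R-1}$, with the following properties. They have mean zero and $\|\pi_a\|\le3/2$. The law $\pi_0$ is symmetric with $\kappa_2=2$ and $\kappa_4=12$. We have $\kappa_r(\pi_a)=\kappa_r(\pi_0)+a_r$ for all $r\ge2$, where $a_r=0$ for $r>R$. Finally, for every design,*

$$d_{TV}\big(\mathcal L_{\pi_a}(M\varepsilon),\mathcal L_{\pi_{a'}}(M\varepsilon)\big)\le C_R\sum_r|a_r-a_r'|\,S_r^{1/2}. \tag{5.3}$$

PROOF. For $|c_r|\le1$ let $k_c$ be the real function with Fourier transform $\exp(-t^{2R}+\sum_{r=2}^Rc_r(it)^r/r!)$. Its integral is one. Moving the path of integration in the inversion formula to $\operatorname{Im}t=\pm1$ gives $|k_c^{(j)}(x)|\le C_je^{-|x|}$, uniformly in $c$.

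Let $g(x)=e^{-|x|}/2$, and put $f(x)=\int g(x-hy)k_c(y)\,dy$. Since $|g(x-hy)/g(x)-1|\le e^{h|y|}-1$, we can fix $h\in(0,1/2]$, depending only on $R$, such that

$$g/2\le f\le3g/2\qquad\text{and}\qquad|f^{(j)}|\le C_j'f .$$

So $f$ is a probability density. With $a_r=h^rc_r$ and $a_0=h^R$, its characteristic function is

$$(1+t^2)^{-1}\exp\Big(-(ht)^{2R}+\sum_{r=2}^Ra_r\frac{(it)^r}{r!}\Big).$$

Call this law $\pi_a$. All claims except (5.3) follow. We also see that $\partial f/\partial a_r=(-1)^rf^{(r)}/r!$.

Let $\psi(y)$ be a smooth function of $My$ with bounded derivatives and $0\le\psi\le1$. Differentiation of $\psi$ in the $i$th coordinate is the same as differentiation in direction $u_i$. Two integrations by parts of order $r$ give

$$r!\,\frac{\partial}{\partial a_r}E\psi(\varepsilon)=E\sum_i\partial_i^r\psi(\varepsilon)=E\langle\tau_r,\nabla^r\psi(\varepsilon)\rangle=(-1)^rE\,\psi(\varepsilon)\langle\tau_r,\Xi_r\rangle .$$

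Here $\Xi_r$ is formed from $\xi_{jk}=f^{(k)}(\varepsilon_j)/f(\varepsilon_j)$. These variables are bounded and have mean zero. By Lemma 1 the last expectation is at most $CS_r^{1/2}$ in absolute value. Such functions $\psi$ determine the total variation distance, so (5.3) follows. □

LEMMA 3. *Suppose $d_{TV}(\mathcal L_\mu(M\varepsilon),\mathcal L_\nu(M\varepsilon))\le1/4$. Let a parameter of the error law take values at distance $D$ at $\mu$ and at $\nu$. Then, for one of these laws and some $\beta$, any given estimate has error at least $D/2$ with probability greater than $1/3$.*

PROOF. Give $X\beta$ the prior $N(0,s^2\Pi_1)$. Under either error law, the total variation distance between the laws of $X\beta+\varepsilon$ and $X\beta+M\varepsilon$ tends to zero as $s\to\infty$. For large $s$ the two marginal laws of $Y$ are therefore at distance less than $1/3$. The two events on which the error is less than $D/2$ are disjoint. Hence the two averaged error probabilities add up to more than $2/3$. □

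PROOF OF THEOREM 1(ii). Apply Lemma 3 to $\pi_0$ and $\pi_a$, where $a_r$ is a small multiple of $w_r$ and the other coordinates of $a$ vanish. □

The next lemma describes the possible limits of $T$. Part (a) is a version of a known central limit theorem [see Bhansali, Giraitis and Kokoszka (2007)]. We prove it because the error law varies with $n$.

LEMMA 4. *Let $\mu_n\in\mathcal P(K,0)$ with $\kappa_r(\mu_n)\to\kappa_r$ for all $r$.*

(a) *If $q\to\infty$ and $\Delta\to\Delta_\infty$, then $G_{\mu_n}$ converges weakly to $N(0,2+\Delta_\infty\kappa_4/\kappa_2^2)$.*

(b) *Let $q$ be constant. Write $P=VV^T$ with an $n\times q$ matrix $V$ having rows $v_i$. Suppose that $\sum_i\langle v_i,t\rangle^r\to h_r(t)$ for all $r\ge2$ and $t\in\mathbb R^q$. Then $T(\varepsilon)$ converges in law to $\|W\|^2/(q\kappa_2)$. Here $W$ has mean zero and its law is determined by the cumulants $\kappa_rh_r(t)$ of $\langle W,t\rangle$. Moreover, $h_r\equiv0$ if and only if $S_r(P)\to0$.*

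PROOF. The denominator $\hat\sigma^2=\|M\varepsilon\|^2/m$ has variance $O(1/m)$, so it converges to $\kappa_2$ in probability.

(a) We may assume that $\mu_n$ has variance one. We have $(T-1)/v=\varepsilon^TB\varepsilon/\hat\sigma^2$ and $\|B\|_{op}\le\min(q,m)^{-1/2}\to0$. Let $\Lambda$ be the strictly lower triangular part of $B$. Then $\varepsilon^TB\varepsilon$ is the sum of the martingale differences

$$B_{ii}(\varepsilon_i^2-1)+2\varepsilon_i(\Lambda\varepsilon)_i .$$

Their fourth moments add up to at most $C\sum_i\{(B^2)_{ii}\}^2\le C\|B\|_{op}^2$. Their conditional variances add up to

$$(\kappa_4(\mu_n)+2)\Delta+4\kappa_3(\mu_n)\sum_iB_{ii}(\Lambda\varepsilon)_i+4\|\Lambda\varepsilon\|^2 .$$

This has mean $2+\kappa_4(\mu_n)\Delta$ and variance at most $C(\|\Lambda\|_4^2+\|\Lambda\|_4^4)$, where $\|\cdot\|_4$ is the Schatten norm. Triangular truncation is bounded in this norm, with a constant independent of the dimension [Gohberg and Krein (1970)]. Thus $\|\Lambda\|_4^4\le C\|B\|_4^4\le C\|B\|_{op}^2\to0$. The martingale central limit theorem gives (a).

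(b) For $|s|\le1/(2K)$ we have $Ee^{s\varepsilon_1}\le1+2K^2s^2$. Hence $E\exp\langle V^T\varepsilon,t\rangle\le\exp(2K^2\|t\|^2)$ for $\|t\|\le1/(2K)$. The $r$th cumulant of $\langle V^T\varepsilon,t\rangle$ is $\kappa_r(\mu_n)\sum_i\langle v_i,t\rangle^r$, so the method of moments applies. The last claim follows from $S_r(P)=\|\sum_iv_i^{\otimes r}\|^2$. □

PROOF OF THEOREM 2. Clearly (ii) implies (i).

Assume (iii). By Theorem 1 and a union bound over $r$, the following holds with probability arbitrarily close to one, for suitable constants $K'$ and $\lambda_r$ and all large $n$: $\hat\mu\in\mathcal P(K',0)$, and $|\kappa_r(\hat\mu)-\kappa_r(\mu)|\le\lambda_rw_r$ for all $2\le r\le k_n$. It therefore suffices to show that $d(G_{\mu_n},G_{\nu_n})\to0$ for nonrandom sequences $\mu_n,\nu_n\in\mathcal P(K',0)$ whose cumulants satisfy these inequalities.

Every subsequence has a further subsequence along which all cumulants converge, each $S_r$ is bounded or tends to infinity, and one case of Lemma 4 applies. If $S_r\to\infty$, the two limits of the $r$th cumulant agree. This covers $r=2$. If $S_r$ is bounded, then (3.1) gives $h_r\equiv0$ in case (b), and, for $r=4$, $\Delta_\infty=0$ in case (a). So the two limit laws agree, which proves (ii).

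Now assume that (iii) fails. Pass to a subsequence on which one ratio in (3.1) stays away from zero and one case of Lemma 4 applies.

If $q\to\infty$, then $S_r(P)/q^2\le1/q\to0$. Hence $S_4$ is bounded and $\Delta_\infty>0$. The error laws $\pi_0$ and $\pi_a$, with only $a_4\ne0$, give different limits by Lemma 4(a).

If $q$ is constant, note that $\Delta\le\max_iP_{ii}+q/m$ and $S_4(P)\ge\max_iP_{ii}^4$. Whichever ratio stays away from zero, there is therefore an $r\ge3$ with $S_r$ bounded and $h_r\not\equiv0$. Consider $\pi_a$ with only $a_r\neq0$. By the formula for moments in terms of cumulants, $E\langle W,t\rangle^{2r}$ is a polynomial in $a_r$ of degree at most two. The coefficient of $a_r^2$ is $\frac12\binom{2r}{r}h_r(t)^2$. Averaging over a standard normal $t$ shows that $E\|W\|^{2r}$ is a nonconstant polynomial in $a_r$. So $\pi_0$ and $\pi_a$ give different limits for all small $a_r\ne0$.

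In both cases we can fix $a$ so small that the right side of (5.3) is at most $1/4$ along the subsequence. Lemma 3 then contradicts (i). □

PROOF OF COROLLARY 1. Assume (3.2), and consider a subsequence on which $S_4$ is bounded. By (2.2), $m/n^{3/4}$ is bounded, so $q/m\to\infty$. By $v^{-2}\le m$ and Hölder's inequality,

$$\Delta\le\frac mq+\frac1m\sum_iM_{ii}^2\le\frac mq+\Big(\frac{S_4}m\Big)^{1/3}\to0 .$$

This proves (3.1).

Conversely, suppose that both terms in (3.2) are bounded along a subsequence. Let $P$ project onto the first $q$ coordinates. Let $M$ be a uniformly distributed projection of rank $m$ in the other $n'=n-q\sim n$ coordinates. Then $\Delta\ge m/(m+q)$ stays away from zero.

On these coordinates $M_{ii}$ has the law Beta$(m/2,(n'-m)/2)$. Given $M_{ii}$, the rest of the $i$th row is uniform on a sphere of radius at most $M_{ii}^{1/2}$ in $\mathbb R^{n'-1}$. Hence

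$$ES_4\le C(m^4/n^3+m^2/n^2),$$

which is bounded. Some realization of $M$ therefore violates (3.1). □

The proof of Theorem 3 has two steps. First we show that $G_\nu(x)$ is nearly a polynomial of bounded degree in finitely many cumulants. Such a polynomial cannot vary much on the box in which the cumulants of $\hat\mu$ lie, unless it does so on a proportionally smaller box of laws that no test can separate. The comparison with a modulus of continuity follows the approach of Donoho and Liu (1991). We put $R=N+3$ and $\kappa(\nu)=(\kappa_3(\nu),\dots,\kappa_R(\nu))$.

LEMMA 5. *Let $b>0$, let $\mu,\nu\in\mathcal P(K,b)$ have the same variance, and put $\delta_r=\kappa_r(\nu)-\kappa_r(\mu)$. Then*

$$d_\infty(G_\mu,G_\nu)\le C\Big(\max_{3\le r\le R}\rho^{(r-4)_+}|\delta_r|+\rho^N\Big). \tag{5.4}$$

*For each $x$ there is a polynomial $\Psi$ of degree at most $NR$, which may depend on $\mu$, $x$ and the design but not on $\nu$, such that*

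$$|G_\nu(x)-\Psi(\kappa(\nu))|\le C(\rho+|\delta_3|+|\delta_4|)^N. \tag{5.5}$$

*The constant $C$ depends only on $K$, $b$ and $N$.*

PROOF. *Step 1: smoothing.* Write $\mu=\bar\mu*N(0,b^2)$ and $\nu=\bar\nu*N(0,b^2)$. By Jensen's inequality $\|\bar\mu\|,\|\bar\nu\|\le K$. With $Z$ standard normal in $\mathbb R^n$, put

$$H(y)=\Pr\{(T(y+bZ)-1)/v\le x\}.$$

Then $G_\nu(x)=\int H\,d\bar\nu^{\otimes n}$. The numerator and denominator of $T(y+bZ)$ are multiples of independent noncentral chi-square variables. Hence $H(y)=F(\|Py\|^2,\|My\|^2)$ for a smooth function $F$. We claim that

$$|\partial_1^j\partial_2^lF|\le C_{j,l}\,q^{-j/2}m^{-l/2}. \tag{5.6}$$

Let $f_d$ be the chi-square density with $d>0$ degrees of freedom. The noncentral density with $q$ degrees of freedom is a Poisson mixture of $f_q,f_{q+2},\dots$. Its $j$th derivative in the noncentrality is $2^{-j}$ times the same mixture of the $j$th differences of this sequence. Taking Fourier transforms shows that the $j$th difference at $d$ is the $j$-fold convolution of $f_{d/j+2}-f_{d/j}$. Since $f_{d+2}(u)=uf_d(u)/d$, we have $\|f_{d+2}-f_d\|_1\le(2/d)^{1/2}$. The $j$th derivative thus has $L_1$ norm at most $(2j/q)^{j/2}$. The same holds with $m$ in place of $q$, and (5.6) follows.

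*Step 2: partial derivatives.* Put

$$\alpha_i=\Big(\frac{P_{ii}}q\Big)^{1/2}+\Big(\frac{M_{ii}}m\Big)^{1/2},\qquad Q_{ii'}=\frac{|P_{ii'}|}{\sqrt q}+\frac{|M_{ii'}|}{\sqrt m}.$$

Since $P$ and $M$ are projections,

$$\begin{gathered}\sum_i\alpha_i^2\le4,\qquad\sum_iQ_{ii}^2\le4,\qquad\sum_iQ_{ii'}^2\le\alpha_{i'}^2,\\ \alpha_i^2\le2Q_{ii}\le4\rho^2,\qquad Q_{ii'}^2\le Q_{ii}Q_{i'i'} .\end{gathered} \tag{5.7}$$

Let $k\le N$, let $3\le r_1,\dots,r_k\le R+1$, and let $i_1,\dots,i_k$ be distinct. Let $y$ be a random vector whose coordinates $y_{i_1},\dots,y_{i_k}$ are fixed and whose other coordinates are i.i.d. with mean zero and norm at most $K$. We show that

$$E\big|\partial_{i_1}^{r_1}\cdots\partial_{i_k}^{r_k}H(y)\big|\le\Big(1+\sum_j|y_{i_j}|\Big)^{r_1+\dots+r_k}\Gamma(i_1,\dots,i_k), \tag{5.8}$$

with numbers $\Gamma$ that do not depend on $y$ or its law and satisfy

$$\sum_{i_1,\dots,i_k}\Gamma(i_1,\dots,i_k)\le C\prod_j\rho^{(r_j-4)_+}. \tag{5.9}$$

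The arguments of $F$ are quadratic in $y$. So the chain rule gives a sum over all partitions of the differentiations into singletons and pairs. By (5.6), and up to constants, a pair with indices $i,i'$ contributes at most $Q_{ii'}$. A singleton with index $i$ contributes at most

$$|(Py)_i|/\sqrt q+|(My)_i|/\sqrt m .$$

By the Marcinkiewicz–Zygmund inequality and $|P_{ii'}|\le P_{ii}^{1/2}$, $|M_{ii'}|\le M_{ii}^{1/2}$, each fixed $L_s$ norm of this variable is at most $C\alpha_i(1+\sum_j|y_{i_j}|)$.

Hölder's inequality now gives (5.8), with $\Gamma$ a sum of boundedly many products. Each product belongs to a graph on $k$ vertices in which vertex $j$ has degree $r_j$. An edge carries a factor $Q_{ii'}$. A loop carries $Q_{ii}$ and counts twice towards the degree. A loose end carries $\alpha_i$ and counts once.

For (5.9), first sum over the indices of the vertices of degree three, one at a time. At least two factors depend on such an index, so the sum is at most the product of their $\ell_2$ norms in this index. By (5.7), loops and loose ends give constants, and an edge turns into a loose end at its other vertex. The degrees of the other vertices are unchanged.

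The vertices that remain have degree $r_j\ge4$. By the second line of (5.7), their sum is at most

$$C\prod_j\sum_iQ_{ii}^{r_j/2}\le C\prod_j\rho^{r_j-4}.$$

This proves (5.9).

*Step 3: von Mises expansion.* Put $\sigma=\bar\nu-\bar\mu$ and $d_r=\int u^r\,d\sigma(u)$. Then $d_0=d_1=d_2=0$, $d_3=\delta_3$ and $d_4=\delta_4$. In general $|d_r|\le C\max_{3\le j\le r}|\delta_j|$. For $0\le s\le1$ let

$$g(s)=\int H\,d(\bar\mu+s\sigma)^{\otimes n}.$$

The derivative $g^{(k)}(s)$ is a sum over distinct $i_1,\dots,i_k$. In each term $H$ is integrated against $\sigma$ in these coordinates, and against the probability law $\bar\mu+s\sigma$ in the others. In each of the $k$ coordinates we use Taylor's formula in the form

$$\int\phi\,d\sigma=\sum_{r=3}^R\frac{d_r}{r!}\phi^{(r)}(0)+\int\!\!\int_0^1\frac{(1-t)^R}{R!}\,u^{R+1}\phi^{(R+1)}(tu)\,dt\,d\sigma(u). \tag{5.10}$$

All fixed moments of $|\sigma|$ are bounded. By (5.8), (5.9) and $R-3=N$,

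$$|g^{(k)}(s)|\le C\Big(\sum_{r=3}^R|d_r|\rho^{(r-4)_+}+\rho^N\Big)^k,\qquad1\le k\le N. \tag{5.11}$$

The case $k=1$ gives (5.4). The case $k=N$ shows that $g(1)$ differs from $\sum_{k<N}g^{(k)}(0)/k!$ by at most $C(\rho+|\delta_3|+|\delta_4|)^N$.

In $g^{(k)}(0)$, the terms that contain a remainder from (5.10) add up to at most $C\rho^N$ in absolute value. The other terms form a polynomial of degree at most $k$ in $d_3,\dots,d_R$, whose coefficients do not depend on $\nu$. Since the variance is fixed, each $d_r$ is a polynomial in $\kappa(\nu)$ of degree at most $R$. This proves (5.5). □

Next we attach to each $\mu\in\mathcal P(K,b)$ a family of laws that are hard to distinguish. Write $\mu=\mathcal L(\xi+bZ_1)$ with $Z_1$ standard normal and independent of $\xi$. For $a$ as in Lemma 2 with $a_2=0$, put

$$\mu_a=\mathcal L\big(\xi+\tfrac b2Z_1+c(\zeta_a+6^{1/4}\chi)\big),\qquad c^2=\frac{3b^2}{4(2+\sqrt6)}. \tag{5.12}$$

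Here $\zeta_a$ has law $\pi_a$, $\chi$ is a random sign, and all variables are independent. The constants are chosen so that $\mu_0$ and $\mu$ have the same first four cumulants. Furthermore

$$\kappa_r(\mu_a)=\kappa_r(\mu_0)+c^ra_r .$$

By Jensen's inequality, the triangle inequality and $b\le\sqrt2K$, we have $\mu_a\in\mathcal P(3K,b/2)$. Adding independent noise does not increase total variation, so (5.3) also holds for the laws $\mu_a$.

Put $c_1=\min\{a_0,1/(4RC_R)\}$. For $e=(e_3,\dots,e_R)\in(0,1]^{R-2}$ define

$$\omega(e)=\sup\big\{d_\infty(G_{\mu_a},G_{\mu_{a'}}):\ |a_r-a_r'|\le c_1e_r\text{ for }3\le r\le R\big\}.$$

By (5.3) and Lemma 3,

$$\omega(w_3,\dots,w_R)\le2\operatorname{risk}_n(3K,b/2). \tag{5.13}$$

LEMMA 6. *Let $\mu\in\mathcal P(K,b)$ and $\nu\in\mathcal P(\lambda,b/2)$ have the same variance. Suppose that $0<t\le1$ and $|\kappa_r(\nu)-\kappa_r(\mu)|\le\lambda te_r$ for $3\le r\le R$. Then*

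$$d_\infty(G_\mu,G_\nu)\le C\big(t\,\omega(e)+(\rho+e_3+e_4)^N\big),$$

*where $C$ depends only on $K$, $b$, $N$ and $\lambda$.*

PROOF. Put $\theta=\rho+e_3+e_4$ and fix $x$. Let $\Psi$ be the polynomial of Lemma 5 for the law $\mu$ and the class $\mathcal P(\max(3K,\lambda),b/2)$. For $y=(0,0,y_5,\dots,y_R)$ and $z=(z_3,\dots,z_R)$, put

$$\Phi(y,z)=\Psi\big(\kappa(\mu_0)+y+(e_rz_r)_r\big)-\Psi\big(\kappa(\mu_0)+y\big).$$

This is a polynomial of bounded degree in a bounded number of variables, and it vanishes for $z=0$.

Let all $|y_r|$ and $|z_r|$ be at most $\frac12c_1\min_{3\le r\le R}c^r$. Then the two arguments of $\Psi$ are $\kappa(\mu_{a'})$ and $\kappa(\mu_a)$ for a pair $a,a'$ admitted in the definition of $\omega(e)$. The third and fourth cumulants of these laws differ from those of $\mu$ by at most $Ce_3$ and $Ce_4$. By (5.5),

$$|\Phi(y,z)|\le\omega(e)+C\theta^N$$

on this fixed cube. All norms on a finite dimensional space are equivalent. Hence every coefficient of $\Phi$ is at most $C(\omega(e)+\theta^N)$ in absolute value.

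Now take $y=\kappa(\mu)-\kappa(\mu_0)$, which is bounded and has first two coordinates zero. Take $z_r=(\kappa_r(\nu)-\kappa_r(\mu))/e_r$, so that $|z_r|\le\lambda t$. Every monomial of $\Phi$ contains some $z_r$. Therefore

$$|\Psi(\kappa(\nu))-\Psi(\kappa(\mu))|=|\Phi(y,z)|\le Ct(\omega(e)+\theta^N).$$

Apply (5.5) to $\nu$ and to $\mu$. The constants do not depend on $x$, so the lemma follows. □

PROOF OF THEOREM 3. Let $\nu$ be $\hat\mu$ rescaled to have the variance of $\mu$. Then $G_\nu=G_{\hat\mu}$, because $T$ is scale invariant. By Theorem 1 the scale factor is $1+O_P(w_2)$. We have $w_2\to0$ and $w_2\le w_r$ for all $r$. So for a large constant $\lambda$ and all large $n$, with probability arbitrarily close to one,

$$\nu\in\mathcal P(\lambda,b/2),\qquad|\kappa_r(\nu)-\kappa_r(\mu)|\le\lambda w_r\quad(3\le r\le R). \tag{5.14}$$

Lemma 6 with $e_r=w_r$ and $t=1$, together with (5.13), gives (4.1). □

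PROOF OF THEOREM 4. Part (i) follows from (5.4) and (5.14).

For (ii), fix $\mu\in\mathcal P(K,b)$ and take the family (5.12) with $R=4$, $a_3=0$ and $0\le a_4\le c_1$. By Lemma 4(a), applied along subsequences, the Kolmogorov distance between the distributions $G_{\mu_a}$ at the two ends of this interval stays above some $c'>0$. Divide the interval into $\lceil1/w_4\rceil$ equal pieces. For one of the pieces, the distance between the distributions at its ends is at least $c'w_4/2$. Now use (5.13).

For (iii), apply Lemma 6 with $e_r=n^{-\gamma}$ and $t=n^{-1/2+\gamma}$, and with $N$ replaced by an integer $N'\ge N/\min(\eta,\gamma)$. This is permitted by (5.14), since $w_r=O(n^{-1/2})$. The triangle inequality gives $\omega(e)\le2D_n$, and $(\rho+2n^{-\gamma})^{N'}=O(n^{-N})$. □
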